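# Kronecker Rank and the Subvector Anderson–Rubin Test: A Second Variance Regime Costs No Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the heteroskedasticity-robust subvector Anderson–Rubin statistic in the linear instrumental variables model. There are a fixed number $k$ of instruments and $m_W$ untested coefficients, which may be weakly identified. Guggenberger, Kleibergen and Mavroeidis (2024) justify $k-m_W$ degrees of freedom when a certain covariance matrix is asymptotically a single Kronecker product. We ask what each further Kronecker term costs.

In the Gaussian limit model, a sum of $r$ Kronecker products gives a chi-square bound with $k-m_W+r-1$ degrees of freedom. If $r\ge2$ and the factors are positive semidefinite, $k-m_W+r-2$ suffice. For i.i.d. data satisfying moment and nonsingularity conditions, the conventional critical value is therefore asymptotically valid whenever the Kronecker rank is at most two, at every level and for every $m_W$. This covers two regimes with unrelated error covariance matrices. With three regimes validity can fail at every level, and the worst-case correction grows linearly in $r$.

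We use the bound to enlarge the rejection region of those authors' model selection test while keeping its size guarantee. For $m_W=1$ and Kronecker rank two, there are alternatives along which the asymptotic power of the enlarged test tends to one and that of the original test does not.

## 1 Introduction

A researcher who tests one coefficient in a linear instrumental variables (IV from now on) regression often cannot assume that the other coefficients are well identified. A simple response is to minimize the Anderson–Rubin (AR) statistic over those coefficients. With $k$ IVs, the minimum can always be compared with a $\chi^2_k$ quantile, which is the projection method of Dufour and Taamouti (2005). With $m_W$ untested coefficients one would prefer the smaller $\chi^2_{k-m_W}$ quantile.

Guggenberger, Kleibergen, Mavroeidis and Chen (2012, GKMC from now on) prove that the smaller quantile is valid under conditional homoskedasticity. Guggenberger, Kleibergen and Mavroeidis (2019) lower it further by conditioning. Guggenberger, Kleibergen and Mavroeidis (2024, GKM24 from now on) extend both results to moment covariance matrices that approach a Kronecker product (KP). Hoekstra and Windmeijer (2026) improve the conditioning under the same covariance assumption. When the data do not support a KP, GKM24 switch to the two-step AR/AR test of Andrews (2017). Another approach that needs no KP is the curvature bound of Andrews and Mikusheva (2016). Lee (2014) shows that the smaller quantile can fail for general covariance matrices.

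GKM24 estimate the KP by rearranging the covariance matrix and keeping the first term of a singular value decomposition. Their procedure thus separates rank one from all other ranks. This suggests a question that, to our knowledge, has not been raised: *how many degrees of freedom does each further term cost?* Low ranks above one arise naturally. For example, two variance regimes generally give rank two, unless all variances and covariances change in the same proportion.

Our main result, Theorem 1, answers the question in the Gaussian limit model. Each further term costs at most one degree of freedom. If the factors are positive semidefinite (psd), the second term costs nothing. With i.i.d. observations, a covariance matrix of rank two always has such factors. The $\chi^2_{k-m_W}$ bound therefore extends to all of rank two, however far the matrix is from a single KP. The proof is analytical and covers all $k>m_W$ and all levels.

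Theorem 2 shows where this ends. Without psd factors the second term can cost a full degree of freedom. With three psd terms the conventional test can overreject at any given level, and with $r$ terms the worst-case cost is of order $r$.

Section 2 gives these bounds and their uniform asymptotic version. Section 3 builds them into the test of GKM24, and Section 4 compares power. All proofs are in the Appendix.

**Notation:** $\|\cdot\|$ is the Euclidean or Frobenius norm, $\kappa_{\min}$ is the smallest eigenvalue, and $M_A:=I-A(A'A)^{-1}A'$. We write pd for positive definite and wpa1 for "with probability approaching one". The relation $J\le_{st}\chi^2_\nu$ means $P(J>c)\le P(\chi^2_\nu>c)$ for all $c$.

## 2 Subvector AR Test under Low Kronecker Rank

The model is
$$y=Y\beta+W\gamma+\varepsilon,\qquad Y=Z\Pi_Y+V_Y,\qquad W=Z\Pi_W+V_W,$$
with $Z\in\mathbb R^{n\times k}$ and $W\in\mathbb R^{n\times m_W}$. The rows of $(\varepsilon,Z,V_Y,V_W)$ are i.i.d. with distribution $F$. Put $p:=m_W+1\ge2$ and $d:=k-m_W\ge1$. We test $H_0:\beta=\beta_0$.

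Let $\overline Y_0:=y-Y\beta_0$. Under $H_0$,
$$(\overline Y_0,W)=Z\Pi_W(\gamma,I_{m_W})+U,\qquad U_i:=(\varepsilon_i+V_{W,i}'\gamma,\;V_{W,i}')'.$$
Define
$$Q_F:=E_FZ_iZ_i',\qquad R_F:=E_F(U_iU_i'\otimes Z_iZ_i').$$
For fixed positive constants $\delta_1,\delta_2,C_1$, the null parameter space $\mathcal F$ consists of all $(\gamma,\Pi_W,\Pi_Y,F)$ with $E_FZ_iU_i'=0$ and
$$E_F\|Z_iU_i'\|^{2+\delta_1}\le C_1,\qquad E_F\|Z_i\|^{4+2\delta_1}\le C_1,\qquad \kappa_{\min}(Q_F),\ \kappa_{\min}(R_F)\ge\delta_2 .$$
The strength of identification is unrestricted.

Let $\hat g_n(\tilde\gamma)$ and $\hat\Sigma_n(\tilde\gamma)$ be the sample mean and centered sample covariance matrix of $Z_i(\overline Y_{0i}-W_i'\tilde\gamma)$. The robust subvector AR statistic is
$$S_n:=\inf_{\tilde\gamma\in\mathbb R^{m_W}}HAR_n(\tilde\gamma),\qquad HAR_n(\tilde\gamma):=n\,\hat g_n(\tilde\gamma)'\hat\Sigma_n(\tilde\gamma)^{-1}\hat g_n(\tilde\gamma).$$
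We set $HAR_n=\infty$ where $\hat\Sigma_n$ is singular.

**Kronecker rank.** For a pd matrix $R\in\mathbb R^{kp\times kp}$, let $r(R)$ be the least $r$ such that
$$R=\sum_{s=1}^rG_s\otimes H_s,\qquad G_s\in\mathbb R^{p\times p},\ H_s\in\mathbb R^{k\times k}.\tag{2.1}$$
This is the dimension of the span of the $k\times k$ blocks $R_{jl}$. It is also the rank of the rearrangement $\mathcal R(R)$ of Van Loan and Pitsianis (1993), whose rows are the vectorized blocks.

Let $r_+(R)$ be the least $r$ for which (2.1) holds with symmetric psd factors, with $r_+(R)=\infty$ if there is no such representation. Every block of $R_F$ is symmetric, so the next lemma applies to it. The lemma is a real version of a known fact about operator Schmidt rank two; see Cariello (2014) and De las Cuevas, Drescher and Netzer (2019).

**Lemma 1.** *If $R$ is pd, its blocks are symmetric, and $r(R)\le2$, then $r_+(R)=r(R)$.*

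**Examples. i)** Suppose each observation belongs to one of $r$ regimes, which need not be observed. Given $Z_i$ and regime $s$, let $U_i$ have second moment matrix $f_s(Z_i)G_s$, with $f_s\ge0$ and $G_s$ psd. Then $r_+(R_F)\le r$. No relation between the matrices $G_s$ is required.

**ii)** Let $U_i=U_{1i}+f(Z_i)U_{2i}$, where $U_{1i},U_{2i},Z_i$ are independent and the two errors have mean zero. Then $r_+(R_F)\le2$. This is the heterogeneous effects example of GKM24 with ordinary additive errors included.

**iii)** In the simulation design of GKM24, $\varepsilon_i=f_1(Z_i)u_i$ and $V_{W,i}=f_2(Z_i)v_i$, with $(u_i,v_i)$ independent of $Z_i$. The conditional covariance matrix is linear in $f_1^2$, $f_1f_2$ and $f_2^2$. Hence $r(R_F)\le3$ for every $m_W$.

**The Gaussian model.** Let $X$ be a $k\times p$ matrix with $\operatorname{vec}X\sim N(\operatorname{vec}\Theta,R)$, where $R$ is known and pd. The null hypothesis is $\operatorname{rank}\Theta<p$. With $\Sigma(b):=(b\otimes I_k)'R(b\otimes I_k)$, the counterpart of $S_n$ is
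$$J(X,R):=\min_{b\ne0}\,(Xb)'\Sigma(b)^{-1}Xb=\min_{\operatorname{rank}\tilde\Theta<p}\operatorname{vec}(X-\tilde\Theta)'R^{-1}\operatorname{vec}(X-\tilde\Theta).\tag{2.2}$$
The second form, the statistic of Cragg and Donald (1997), reduces to the first on minimizing subject to $\tilde\Theta b=0$. We can now state the main result.

**Theorem 1.** *In the Gaussian model, let $\operatorname{rank}\Theta<p$.*

*(a) If $r(R)\le r$, then $J(X,R)\le_{st}\chi^2_{\min\{k,\,d+r-1\}}$.*

*(b) If $r\ge2$ and $r_+(R)\le r$, then $J(X,R)\le_{st}\chi^2_{\min\{k,\,d+r-2\}}$.*

*In particular, $J(X,R)\le_{st}\chi^2_{k-m_W}$ whenever $R$ has symmetric blocks and Kronecker rank at most two.*

**Comments. 1.** The case $r=1$ of (a) is the bound of GKMC and GKM24. Part (a) applies their independence argument on a subspace of nuisance directions. It improves on projection when $r\le m_W$. Part (b) does so when $r\le m_W+1$.

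**2.** Part (b) needs a different idea, because the additional nuisance direction is correlated with the structural error. After conditioning, we must bound the measure of an acceptance region on a sphere. Under a KP, that region contains two antipodal caps. With two terms it contains two caps of the same size, but they may overlap. We show that it also contains the antipodal image of the overlap, which restores exactly the measure that was lost.

**Theorem 2.** *Consider the Gaussian model with $k=p=r$, so that $d=1$. All means below have rank less than $p$.*

*(a) For $r\in\{2,4\}$ and every $c>0$, the supremum of $P(J>c)$ over $\Theta$ and pd $R$ with $r(R)\le r$ equals $P(\chi^2_r>c)$.*

*(b) For $r=3$ and every $\alpha\in(0,1)$, there are $\Theta$ and pd $R$ with $r_+(R)\le3$ such that $P(J>\chi^2_{1,1-\alpha})>\alpha$.*

*(c) There are a constant $c_0>0$ and pairs $(\Theta_r,R_r)$, with $R_r$ pd and $r_+(R_r)\le r$, such that $P(J>c_0r)\to1$ as $r\to\infty$.*

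*In (b) and (c), $J$ is the limit in distribution of $S_n$ under an i.i.d. null design. In that design the IVs are dummies for $r$ groups, and the errors are normal with a group-specific covariance matrix.*

**Comments. 1.** By (a), Theorem 1(a) cannot be improved in general for $r=2$ or $r=4$, and symmetry cannot be dropped from the rank two result. By (b), that result does not extend to three regimes, although the overrejection we exhibit is small. By (c), both bounds have the right order in $r$. We do not determine the exact cost for every $r$.

**2.** Inoue, Jordà and Kuersteiner (2025, Theorem 3.1) state that the $\chi^2_d$ quantile is valid under high-level conditions intended to allow general heteroskedasticity. The designs in (b) and (c) show that this conclusion cannot hold for all forms of heteroskedasticity. We make no use of their result.

We now return to the feasible statistic. Fix a sequence $a_n\to0$. Let $\mathcal F_{r,n}$ be the subset of $\mathcal F$ on which $R_F$ is within distance $a_n$ of a matrix of the form (2.1). Define $\mathcal F^+_{r,n}$ in the same way with psd factors.

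**Theorem 3.** *For every $\alpha\in(0,1)$,*
$$\limsup_{n\to\infty}\ \sup_{\mathcal G_n}P(S_n\ge\chi^2_{\nu,1-\alpha})\le\alpha$$
*in each of the following cases:*

*(a) $\mathcal G_n=\mathcal F_{2,n}$ and $\nu=d$;*

*(b) $\mathcal G_n=\mathcal F_{r,n}$ and $\nu=\min\{k,d+r-1\}$;*

*(c) $\mathcal G_n=\mathcal F^+_{r,n}$ with $r\ge2$, and $\nu=\min\{k,d+r-2\}$.*

**Comment.** No smaller fixed critical value is valid in (a), because $S_n\to_d\chi^2_d$ under strong identification (Stock and Wright, 2000).

## 3 Subvector Testing with Unknown Kronecker Rank

We now remove the restriction on the rank. Let $\mathcal F_{Het}$ be the parameter space in the main result of GKM24 (Section 3.3), for their first model selection method. It adds moment and nondegeneracy conditions and a bound on $\gamma$, but imposes no Kronecker structure. It is contained in $\mathcal F$ for suitable constants, and it bounds $E_F\|Z_i\|^4\|U_i\|^4$.

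**The AR/AR test.** Fix $\alpha_1\in(0,\alpha)$. The first step forms the union $CS_n$ of $\{\tilde\gamma:HAR_n(\tilde\gamma)<\chi^2_{k,1-\alpha_1}\}$ and an estimator set. When $Z'W$ has full column rank, the estimator set consists of the null-restricted two-stage least squares (2SLS) estimator. The test $\varphi_{AR/AR,\alpha}$ rejects if
$$\inf_{\tilde\gamma\in CS_n}\big(HAR_{\beta,n}(\tilde\gamma)-\chi^2_{d,1-\alpha_2(\tilde\gamma)}\big)>0,$$
where $\alpha_2(\tilde\gamma)\in\{\alpha-\alpha_1,\alpha\}$ is data dependent and
$$HAR_{\beta,n}:=n\big\|M_{\hat\Sigma_n^{-1/2}\hat D_n+an^{-1/2}\zeta}\,\hat\Sigma_n^{-1/2}\hat g_n\big\|^2\le HAR_n.$$
Here $\hat D_n$ is the Jacobian of $\hat g_n$ orthogonalized against $\hat g_n$ as in Kleibergen (2005), $a$ is a constant, and $\zeta$ is an independent standard normal matrix. This test has asymptotic size at most $\alpha$ on $\mathcal F_{Het}$ (Andrews, 2017, Theorem 8.1, as applied in GKM24).

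**The test of GKM24.** Let $\hat R_n$ be the residual-based estimator of $R_F$ in GKM24, computed with IVs standardized to have identity sample second moments. It consistently estimates $(I_p\otimes Q_F^{-1/2})R_F(I_p\otimes Q_F^{-1/2})$, which has the same Kronecker rank as $R_F$. Let $\hat G_n\otimes\hat H_n$ be the KP nearest to $\hat R_n$.

The test $\varphi_{AKP,\alpha}$ computes (2.2) from the standardized sample moments and $\hat G_n\otimes\hat H_n$. It compares the result with a conditional critical value that never exceeds $\chi^2_{d,1-\alpha}$. For $c_n\to\infty$ with $c_n/n^{1/2}\to0$, put
$$\varphi_{MS}:=1\{n^{1/2}\|\hat R_n^{-1/2}(\hat G_n\otimes\hat H_n-\hat R_n)\hat R_n^{-1/2}\|>c_n\}.$$
For $\delta\in(0,\alpha-\alpha_1)$, the recommended test of GKM24 is
$$\varphi_{MS\text{-}AKP,\alpha}:=\varphi_{MS}\,\varphi_{AR/AR,\alpha-\delta}+(1-\varphi_{MS})\varphi_{AKP,\alpha}.$$
Let $\alpha_{AKP}$ be the supremum of the limiting null rejection probabilities of $\varphi_{AKP,\alpha}$ over sequences along which $R_F$ approaches a KP. Theorem 1 of GKM24, whose proof has a numerical step, states that $\alpha_{AKP}=\alpha$ for $\alpha\in\{1\%,5\%,10\%\}$ and $d\le20$.

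**Definition of the new test.** Let $\hat\sigma_{3n}$ be the third largest singular value of $\mathcal R(\hat R_n)$, and put $T_n:=1\{n^{1/2}\hat\sigma_{3n}\le c_n\}$. Define
$$\varphi_{2,\alpha}:=T_n\,1\{S_n\ge\chi^2_{d,1-\alpha}\}+(1-T_n)\varphi_{AR/AR,\alpha},$$
$$\varphi^*_\alpha:=\varphi_{MS}\,\varphi_{2,\alpha-\delta}+(1-\varphi_{MS})\varphi_{AKP,\alpha}.$$

**Theorem 4.** *(a) In every sample, $\varphi_{2,\alpha}\ge\varphi_{AR/AR,\alpha}$ and $\varphi^*_\alpha\ge\varphi_{MS\text{-}AKP,\alpha}$.*

*(b) The asymptotic size of $\varphi_{2,\alpha}$ on $\mathcal F_{Het}$ is at most $\alpha$.*

*(c) The asymptotic size of $\varphi^*_\alpha$ on $\mathcal F_{Het}$ is at most $\max\{\alpha,\alpha_{AKP}\}$.*

**Comments. 1.** The size result of GKM24 assumes tightness conditions on the estimator of $\gamma$ that minimizes their KP-based criterion. Parts (a) and (c) show that these conditions are not needed.

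**2.** Part (c) uses only the upper bound on the conditional critical value. It also applies to the critical values of Hoekstra and Windmeijer (2026), with $\alpha_{AKP}$ defined accordingly.

## 4 Power Comparison

The next result shows that the gain in Theorem 4(a) does not vanish asymptotically.

**Proposition 5.** *Let $m_W=1$. Fix a distribution of $(Z_i,U_i)$ allowed in $\mathcal F_{Het}$ with $r(R_F)=2$. There is a matrix $\Pi\in\mathbb R^{k\times2}$ of rank two such that, under $(\overline Y_0,W)=\lambda n^{-1/2}Z\Pi+U$,*
$$\lim_{\lambda\to\infty}\liminf_{n\to\infty}E\varphi^*_\alpha=1,\qquad \limsup_{\lambda\to\infty}\limsup_{n\to\infty}E\varphi_{MS\text{-}AKP,\alpha}<1.$$

**Comment.** Any $\beta\ne\beta_0$ generates such a reduced form for suitable $\Pi_Y$ and $\Pi_W$. The power loss comes from a spurious zero of $HAR_{\beta,n}$. Related losses for score statistics are discussed by Kleibergen (2005) and I. Andrews (2016).

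## 5 Conclusion

For i.i.d. data under the conditions of $\mathcal F$, the conventional critical value for the robust subvector AR test is asymptotically valid through Kronecker rank two and can fail at rank three. Higher ranks are covered by adding at most one degree of freedom per term. The exact cost for general $r$ remains open, as do conditional critical values at rank two. We have not studied finite-sample performance or calibrated the threshold for $\hat\sigma_{3n}$.

## Appendix

Section A.1 proves Lemma 1 and Theorem 1. Section A.2 proves Theorem 2, Section A.3 proves Theorems 3 and 4, and Section A.4 proves Proposition 5.

### A.1 Proof of Theorem 1

#### A.1.1 Technical lemmas

**Proof of Lemma 1.** If $r(R)=1$, then $R=G\otimes R_{11}$ and $G$ is pd. Otherwise the blocks span a space with basis $R_{11},A$, where $A$ is symmetric. Let $\lambda_-<\lambda_+$ be the extreme eigenvalues of $R_{11}^{-1}A$. Then
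$$H_1:=A-\lambda_-R_{11},\qquad H_2:=\lambda_+R_{11}-A$$
are psd and singular, have a pd sum, and form another basis. Write $R=G_1\otimes H_1+G_2\otimes H_2$. For $0\ne e\in\ker H_2$ we have $e'H_1e>0$ and
$$(I_p\otimes e)'R(I_p\otimes e)=(e'H_1e)G_1.$$
Thus $G_1$ is symmetric and pd. The same argument applies to $G_2$. $\square$

The next lemma is the key step.

**Lemma 2.** *Let $\ell\ge2$, let $\mu\in\mathbb R^\ell$, and let $B$ be a symmetric $\ell\times\ell$ matrix with eigenvalues in $[-1,1]$. Put $C:=(I-B^2)^{1/2}$. Call $(x,w)\in\mathbb R^\ell\times\mathbb R^\ell$ feasible if*
$$(zI-B)x+Cw=\mu\quad\text{for some }z\in\mathbb R,$$
*and define $\Delta(v):=\inf\{\|v-x\|^2+\|w\|^2:(x,w)\text{ feasible}\}$. If $v\sim N(0,I_\ell)$, then $\Delta(v)\le_{st}\chi^2_{\ell-1}$.*

**Proof.** *Step 1: normalization.* Suppose first that $B$ is a multiple of $I$. If $\mu=0$, then $\Delta=0$. Otherwise $(x,0)$ is feasible for every nonzero $x$ on the line $\mathbb R\mu$, and the claim follows.

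In the remaining case write $B=\theta I+\lambda B_*$, where $\lambda>0$ and $B_*$ has extreme eigenvalues $\pm1$. Then $|\theta|+\lambda\le1$. With $C_*:=(I-B_*^2)^{1/2}$,
$$C^2-\lambda^2C_*^2=(1-\theta^2-\lambda^2)I-2\theta\lambda B_*\succeq0.$$
Since $C$ and $C_*$ commute, every vector $\lambda C_*w_*$ equals $Cw$ for some $w$ with $\|w\|\le\|w_*\|$. So a feasible pair $(x,w_*)$ for $(B_*,\mu/\lambda)$, with parameter $z_*$, yields a feasible pair $(x,w)$ for $(B,\mu)$, with parameter $\theta+\lambda z_*$, at no greater cost. We may therefore assume that the extreme eigenvalues of $B$ are $\pm1$.

*Step 2: two feasible points of any given length.* For every $s>0$ there are $z_+\ge1$, $z_-\le-1$ and vectors $x_\pm$ such that
$$(z_\pm I-B)x_\pm=\mu,\qquad\|x_\pm\|^2=s.\tag{A.1}$$
This is the usual trust region construction (Moré and Sorensen, 1983). The function $z\mapsto\|(zI-B)^{-1}\mu\|^2$ is continuous on $(1,\infty)$ and tends to zero at infinity. If it takes the value $s$, we have $z_+$ and $x_+$. Otherwise it stays below $s$, which forces $\mu\perp\ker(I-B)$. In that case take $z_+=1$, and add a suitable element of $\ker(I-B)$ to the minimum norm solution of $(I-B)x=\mu$. The construction of $z_-$ and $x_-$ is symmetric.

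*Step 3: reflection.* Suppose $(zI-B)x=\mu$ with $z\ne0$. Put $x^\dagger:=-zBx$ and $w^\dagger:=zCx$. Since $B^2+C^2=I$,
$$(z^{-1}I-B)x^\dagger+Cw^\dagger=(zI-B)x=\mu,\qquad \|x^\dagger\|^2+\|w^\dagger\|^2=z^2\|x\|^2.$$
Both $(x,0)$ and $(x^\dagger,w^\dagger)$ are thus feasible. Using $Bx=zx-\mu$, they give
$$\|v\|^2-\Delta(v)\ge2v'x-\|x\|^2,\tag{A.2}$$
$$\|v\|^2-\Delta(v)\ge2z\,v'\mu-2z^2v'x-z^2\|x\|^2.\tag{A.3}$$

*Step 4: the overlap and its antipodal image.* Fix $c>0$ and condition on $\|v\|$, so that $v$ is uniform on a sphere. Letting $z\to\infty$ in (A.2) gives $\Delta(v)\le\|v\|^2$. Hence $\Delta(v)\le c$ on the whole sphere if $\|v\|^2\le c$.

Otherwise let $s:=\|v\|^2-c>0$, take $x_\pm$ from (A.1), and define
$$A_\pm:=\{v'x_\pm\ge s\},\qquad A_0:=\{v'x_+\le-s,\ v'x_-\le-s\}.$$
By (A.2), $\Delta(v)\le c$ on $A_+\cup A_-$. On $A_0$, choose the sign for which $z_\pm v'\mu\ge0$. This is possible because $z_+$ and $z_-$ have opposite signs. Then (A.3) gives
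$$\|v\|^2-\Delta(v)\ge z_\pm^2s\ge s,$$
so $\Delta(v)\le c$ on $A_0$ as well.

The set $A_0$ is disjoint from $A_+\cup A_-$, and it is the image of $A_+\cap A_-$ under $v\mapsto-v$. Therefore, conditionally on $\|v\|$,
$$P(\Delta(v)\le c)\ge P(A_+\cup A_-)+P(A_+\cap A_-)=P(A_+)+P(A_-).$$
By rotation invariance and $\|x_\pm\|^2=s$, the right side equals
$$P(v_1^2\ge s)=P(v_2^2+\dots+v_\ell^2\le c).$$
Integrating over $\|v\|$ completes the proof. $\square$

#### A.1.2 Reduction to Lemma 2

Choose $b_0\ne0$ with $\Theta b_0=0$ and put $g:=Xb_0$. Premultiplying $X$ by a nonsingular matrix, and transforming $R$ accordingly, changes neither $J$ nor the two ranks. We may thus assume $g\sim N(0,I_k)$. Taking $b=b_0$ in (2.2) gives $J\le_{st}\chi^2_k$.

Given a representation (2.1), define the linear forms $t_s(b):=b'G_sb_0$. Then
$$\operatorname{Cov}(Xb,g)=\sum_st_s(b)H_s.\tag{A.4}$$
Let the columns of $K\in\mathbb R^{p\times q}$ be a basis of the common kernel of $t_1,\dots,t_r$. We have $q\ge p-r$, and $b_0$ is not in this kernel. By (A.4), $XK$ is independent of $g$. It has rank $q$ almost surely because $R$ is pd.

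**Part (a).** For every $\eta\in\mathbb R^q$ we have $\Sigma(b_0+K\eta)=I+\Sigma(K\eta)\succeq I$. Hence
$$J\le\min_\eta\|g+XK\eta\|^2\sim\chi^2_{k-q}.\tag{A.5}$$
Since $k-q\le k-p+r=d+r-1$, this proves (a).

**Part (b).** We may assume that all factors are pd. Indeed, we can add $\tau I$ to each factor and let $\tau\downarrow0$, because $J$ is continuous in $(X,R)$ and stochastic order is preserved under weak limits. Rescale the factors so that $b_0'G_sb_0=1$. Then $\sum_sH_s=I$.

If the forms $t_s$ are linearly dependent, then $q\ge p-r+1$ and (A.5) proves the claim. Otherwise $q=p-r$. Put $\ell:=k-q=d+r-1\ge2$.

Choose $b_1$ with $t_1(b_1)=1$ and $t_s(b_1)=-1$ for $s\ge2$. Define
$$B_0:=2H_1-I,\qquad h:=Xb_1-B_0g.$$
The eigenvalues of $B_0$ lie in $(-1,1)$. By (A.4), $(h,XK)$ is independent of $g$.

Let $O\in\mathbb R^{k\times\ell}$ be a measurable function of $XK$ whose columns are an orthonormal basis of the orthogonal complement of its column space. Put
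$$v:=O'g,\qquad u:=(I-OO')g,\qquad B:=O'B_0O,\qquad\mu:=O'(h+B_0u).$$
Conditionally on $(h,XK,u)$, the quantities $B$ and $\mu$ are fixed and $v\sim N(0,I_\ell)$. By Lemma 2, it remains to show $J\le\Delta(v)$.

Consider $b=zb_0-b_1+K\eta$. Then $t_1(b)=z-1$ and $t_s(b)=z+1$ for $s\ge2$, so $b\neq0$. The Cauchy–Schwarz inequality gives $b'G_sb\ge t_s(b)^2$. Consequently
$$\Sigma(b)\succeq(z-1)^2H_1+(z+1)^2(I-H_1)=(z^2+1)I-2zB_0=:\Omega_z.$$
The matrix $\Omega_z$ is pd and does not depend on $\eta$. Moreover,
$$Xb=(zI-B_0)g-h+XK\eta,\qquad O'Xb=(zI-B)v-\mu=:e_z.$$
Minimizing over $\eta$ by generalized least squares yields
$$J\le\min_\eta\,(Xb)'\Omega_z^{-1}Xb=e_z'(O'\Omega_zO)^{-1}e_z.$$

Let $C:=(I-B^2)^{1/2}$ and $L:=(zI-B,\ C)\in\mathbb R^{\ell\times2\ell}$. Then $O'\Omega_zO=LL'$. If $(x,w)$ is feasible with parameter $z$, then $e_z=L((v-x)',-w')'$. Because $L'(LL')^{-1}L$ is an orthogonal projection,
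$$J\le\|v-x\|^2+\|w\|^2.$$
Thus $J\le\Delta(v)$, and $J\le_{st}\chi^2_{\ell-1}=\chi^2_{d+r-2}$. The final assertion of the theorem follows from Lemma 1. $\square$

### A.2 Proof of Theorem 2

The examples have singular covariance matrices. The following lemma transfers them to pd ones.

**Lemma 3.** *Let $\operatorname{rank}\Theta<p$, let $A:\mathbb R^r\to\mathbb R^{k\times p}$ be linear, and put $\mathcal Z:=\{x:\operatorname{rank}(\Theta+A(x))<p\}$. Let $X_\tau:=\Theta+A(\xi)+\tau^{1/2}\Xi$, where all entries of $\xi$ and $\Xi$ are independent standard normal, and let $R_\tau$ be its covariance matrix. Then for every $c$,*
$$\liminf_{\tau\downarrow0}P(J(X_\tau,R_\tau)>c)\ge P(\operatorname{dist}(\xi,\mathcal Z)^2>c).$$

**Proof.** By (2.2),
$$J(X_\tau,R_\tau)=\min\{\|\xi-x\|^2+\|\Xi-N\|^2:\operatorname{rank}(\Theta+A(x)+\tau^{1/2}N)<p\}.$$
The pair $(0,0)$ is admissible, so minimizers stay bounded as $\tau\downarrow0$. Every limit point of the minimizing $x$ lies in $\mathcal Z$. Hence $\liminf J\ge\operatorname{dist}(\xi,\mathcal Z)^2$, and Fatou's lemma applies. $\square$

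**Part (a).** Identify $\mathbb R^r$ with the complex numbers or the quaternions. Let $\Theta=0$, and let $A(x)$ be left multiplication by $x$. Then $\mathcal Z=\{0\}$.

Column $j$ of $A(\xi)$ is $L_j\xi$, where $L_j$ is right multiplication by the $j$th standard unit. The blocks $L_jL_l'+\tau1\{j=l\}I$ of $R_\tau$ are again right multiplications, and these form an $r$-dimensional space. Thus $r(R_\tau)\le r$. Lemma 3 gives the lower bound $P(\chi^2_r>c)$, and Theorem 1(a) gives the upper bound.

In parts (b) and (c) we take $A(x)=\operatorname{diag}(x)$. With $e_s$ the standard basis vectors,
$$R_\tau=\sum_{s=1}^r(e_se_s'+\tau I)\otimes e_se_s',\tag{A.6}$$
so $r_+(R_\tau)\le r$. Both means below satisfy $\Theta\mathbf 1=0$, where $\mathbf 1$ is the vector of ones.

**Part (b).** Let $\Theta=\epsilon^{-1}(I_3-\mathbf 1\mathbf 1'/3)$, and write $\mathcal Z_\epsilon=\epsilon^{-1}\mathcal Z_1$ for the set in Lemma 3. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. By Lemma 3, it suffices to show that for fixed $t>0$ and $\epsilon\downarrow0$,
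$$P(\operatorname{dist}(\xi,\mathcal Z_\epsilon)\le t)\le2\Phi(t)-1-\tfrac83\,t\phi(t)\epsilon^4+O(\epsilon^5).\tag{A.7}$$
We compare $\mathcal Z_\epsilon$ with its osculating sphere at the origin.

*The surface.* Near the origin,
$$\det(I-\mathbf 1\mathbf 1'/3+\operatorname{diag}x)=\frac13\prod_s(1+x_s)\sum_s\frac{x_s}{1+x_s}.$$
In this proof write $x=y+w\mathbf 1/\sqrt3$, with $y\perp\mathbf 1$ and $\rho:=\|y\|$. For a suitable polar angle $\theta$,
$$\sum_sy_s^3=\rho^3\cos(3\theta)/\sqrt6,\qquad\sum_sy_s^4=\rho^4/2.$$
Locally $\mathcal Z_1$ is an analytic graph $w=h(y)=O(\rho^2)$. Expanding its equation gives
$$\sqrt3\,h=\rho^2+h^2-\sum_sy_s^3-\sqrt3\,h\rho^2+\rho^4/2+O(\rho^5).$$
The sphere $\sqrt3\,w=\rho^2+w^2$ has curvature $\kappa:=2/\sqrt3$. If $h^0$ is its local graph, then
$$h-h^0=h_3+h_4+O(\rho^5),\qquad h_3:=-\frac{\rho^3\cos3\theta}{\sqrt{18}},\qquad h_4:=-\frac{\rho^4}{2\sqrt3}.$$

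*The distance functions.* Let $f$ and $f^0$ be the signed distances to the surface and the sphere, both increasing in $w$. They are analytic near zero. The function $f^0$ is even in $y$, and $\nabla f^0=(-\kappa y,1)+O(\|x\|^2)$. Both gradients have unit length, so $u:=f-f^0$ satisfies
$$\nabla f^0\cdot\nabla u=-\tfrac12\|\nabla u\|^2,\qquad u(y,h(y))=-h_3-h_4+O(\rho^5).$$
Matching Taylor terms through degree three gives $u=-h_3(y)+O(\|x\|^4)$. The second equation then shows that the quartic term of $u(y,0)$ is $-h_4$.

Let $u^e=u^e_4+u^e_5+O(\|x\|^6)$ be the part of $u$ that is even in $y$, split by degree. The even part of the first equation gives
$$\partial_wu^e_4=0,\qquad\partial_wu^e_5=\kappa\,y\cdot\nabla_yu^e_4-\tfrac12\|\nabla h_3\|^2.$$
Also $u_5^e(y,0)=0$ by parity. Since $\|\nabla h_3\|^2=\rho^4/2$, we obtain
$$u^e=-h_4-wh_*+O(\|x\|^6),\qquad h_*:=4\kappa h_4+\tfrac12\|\nabla h_3\|^2=-\tfrac{13}{12}\rho^4.$$

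*The level sets.* Let $\omega=\omega(t,y)$ and $\omega^0=\omega^0(t,y)$ solve $f(\epsilon y,\epsilon\omega)=\epsilon t$ and $f^0(\epsilon y,\epsilon\omega^0)=\epsilon t$. For $\rho\le\log(1/\epsilon)$, with remainders bounded by the indicated power of $\epsilon$ times a polynomial in $\rho$,
$$\omega^0=t+\tfrac12\epsilon\kappa\rho^2+O(\epsilon^2),\qquad \omega-\omega^0=-\frac{u(\epsilon y,\epsilon\omega^0)}{\epsilon\,\partial_wf^0(\epsilon y,\epsilon\omega^0)}+O(\epsilon^5).$$
The second expansion uses $\partial_wu=O(\|x\|^3)$. Both $\omega^0$ and $\partial_wf^0(\epsilon y,\epsilon\omega^0)=1+O(\epsilon^2)$ are even in $y$. Hence $\omega-\omega^0=\epsilon^2h_3+O(\epsilon^3)$, and its even part is $\epsilon^3h_4+\epsilon^4th_*+O(\epsilon^5)$.

*The probability.* Now let $(y,w)$ be the coordinates of $\xi$. We may discard the event that $\rho$ or $|w|$ exceeds $\log(1/\epsilon)$, at a cost $o(\epsilon^5)$. On its complement, for small $\epsilon$, the condition $\operatorname{dist}(\xi,\mathcal Z_\epsilon)\le t$ is equivalent to $\omega(-t,y)\le w\le\omega(t,y)$. The same holds for the rescaled sphere with $\omega^0$.

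Expand $\Phi$ to second order and integrate over the retained $y$. Odd terms integrate to zero, so for $t$ of either sign
$$E[\Phi(\omega)-\Phi(\omega^0)]=\phi(t)\Big\{\epsilon^3Eh_4+\epsilon^4t\,E\big[h_*-\tfrac12\kappa\rho^2h_4-\tfrac12h_3^2\big]\Big\}+O(\epsilon^5).$$
As $E\rho^4=8$ and $E\rho^6=48$, the last expectation equals $-\frac{26}3+8-\frac23=-\frac43$. Subtracting the same expression at $-t$ cancels the $\epsilon^3$ term. The probability in (A.7) thus equals that for the sphere, minus $\frac83t\phi(t)\epsilon^4$, up to $O(\epsilon^5)$.

Finally, the rescaled sphere passes through the origin and has radius $\varrho=1/(\epsilon\kappa)$. The distance from $\xi$ to its center has density $(s/\varrho)[\phi(s-\varrho)-\phi(s+\varrho)]$ on $s>0$. Its probability is therefore at most
$$\int_{-t}^t(1+s/\varrho)\phi(s)\,ds=2\Phi(t)-1.$$
This proves (A.7).

**Part (c).** Let $\Theta=\epsilon^{-1}(I-P)$, where $P$ is the cyclic shift matrix. Then
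$$\mathcal Z=\Big\{x:\prod_s(1+\epsilon x_s)=1\Big\}.$$
The function $\psi(x):=\log\max\{|1+\epsilon x|,1/2\}$ is $2\epsilon$-Lipschitz, and $E\psi(\xi_1)=-\epsilon^2/2+o(\epsilon^2)$. Fix $\epsilon$ so that $m_0:=-E\psi(\xi_1)>0$. For $x\in\mathcal Z$,
$$0\le\sum_s\psi(x_s)\le\sum_s\psi(\xi_s)+2\epsilon\sqrt r\,\|x-\xi\|.$$
By the law of large numbers, $\operatorname{dist}(\xi,\mathcal Z)^2>c_0r$ wpa1 for any $c_0<(m_0/2\epsilon)^2$. Apply Lemma 3 with a sufficiently small $\tau$ for each $r$.

**Realization by i.i.d. data.** Suppose $(\overline Y_0,W)=n^{-1/2}Z\Pi+U$, where $\Pi$ is fixed and $(Z_i,U_i)$ has a fixed distribution allowed in $\mathcal F$. Then $n^{-1/2}Z'(\overline Y_0,W)\to_dX$, a Gaussian matrix with mean $Q_F\Pi$ and covariance $R_F$. The sample covariance matrix of $\operatorname{vec}(Z_i(\overline Y_{0i},W_i'))$ converges in probability to $R_F$. Directions $b$ with nonzero first entry are dense, and $J$ is continuous, so
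$$S_n\to_dJ(X,R_F).\tag{A.8}$$

Let $Z_i$ be uniform on $\{e_1,\dots,e_r\}$. Given $Z_i=e_s$, let $U_i\sim N(0,r(e_se_s'+\tau I))$. Then $R_F$ is (A.6) and $Q_F=I/r$. Take $\Pi=r\Theta$. Since $\Theta\mathbf 1=0$, this is a null design with $\gamma=-(1,\dots,1)'$. $\square$

### A.3 Proofs of Theorems 3 and 4

The matrices $Q_F$ and $R_F$ lie in compact sets of pd matrices. To bound an asymptotic size, it therefore suffices to consider subsequences along which $Q_{F_n}\to Q$ and $R_{F_n}\to R$. We index these by $n$. Put
$$\hat Q_n:=Z'Z/n,\qquad X_n:=Q\hat Q_n^{-1}n^{-1/2}Z'(\overline Y_0,W).$$

**Lemma 4.** *Along any such null sequence, $J(X_n,R)=O_p(1)$ and $S_n\le J(X_n,R)+o_p(1)$. Suppose also that $J\le_{st}\chi^2_\nu$ in the Gaussian model with covariance $R$, for all null means. Then $\limsup P(S_n\ge c)\le P(\chi^2_\nu\ge c)$ for all $c>0$.*

**Proof.** Write $X_n=\Theta_n+\Xi_n$, where $\Theta_n:=n^{1/2}Q\Pi_{Wn}(\gamma_n,I)$ is nonrandom and has rank less than $p$. The moment conditions give $\hat Q_n\to_pQ$ and $\Xi_n\to_d\Xi$, with $\operatorname{vec}\Xi\sim N(0,R)$. Taking $\tilde\Theta=\Theta_n$ in (2.2) shows that $J(X_n,R)=O_p(1)$.

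Let $\hat b$ be a unit vector attaining $J(X_n,R)$. Then $X_n\hat b=O_p(1)$, and hence $\Theta_n\hat b=O_p(1)$. Consider
$$Z_i(\overline Y_{0i},W_i')\hat b=Z_iU_i'\hat b+n^{-1/2}Z_iZ_i'Q^{-1}\Theta_n\hat b.$$
The last term has sample mean square $O_p(n^{-1})$. The sample mean of the left side is $n^{-1/2}(X_n\hat b+o_p(1))$. Since $n^{-1}\sum_iU_iU_i'\otimes Z_iZ_i'\to_pR$, its sample covariance matrix is $\Sigma(\hat b)+o_p(1)$.

The sample AR criterion at $\hat b$ thus equals $J(X_n,R)+o_p(1)$. That criterion is scale invariant in $b$ and, wpa1, continuous at $\hat b$. Its infimum over $b=(1,-\tilde\gamma')'$ is therefore no larger than its value at $\hat b$, even if the first entry of $\hat b$ is zero. This proves the bound on $S_n$.

By (2.2), $J(\cdot,R)^{1/2}$ is a distance function and hence Lipschitz. In an almost sure representation of $\Xi_n\to_d\Xi$,
$$J(\Theta_n+\Xi_n,R)^{1/2}-J(\Theta_n+\Xi,R)^{1/2}\to0,$$
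whatever the behavior of $\Theta_n$. The last claim follows from the assumed Gaussian bound and continuity of the chi-square distribution. $\square$

**Proof of Theorem 3.** The matrices of the form (2.1) are a closed set, because they are defined by $\operatorname{rank}\mathcal R(\cdot)\le r$. So are those with psd factors: after normalizing $\operatorname{tr}H_s=1$, all factors are bounded along a convergent sequence. The limit $R$ therefore has the relevant rank at most $r$. It also has symmetric blocks. Apply Theorem 1 and Lemma 4. $\square$

**Proof of Theorem 4.** (a) If $S_n<\chi^2_{d,1-\alpha}$, then some $\tilde\gamma$ satisfies
$$HAR_{\beta,n}(\tilde\gamma)\le HAR_n(\tilde\gamma)<\chi^2_{d,1-\alpha}\le\min\{\chi^2_{k,1-\alpha_1},\chi^2_{d,1-\alpha_2(\tilde\gamma)}\}.$$
This point lies in $CS_n$, so the AR/AR test does not reject. GKM24 use the same comparison in proving their Lemma 1. It follows that
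$$\varphi_{AR/AR,\alpha}\le\varphi_{2,\alpha}\le1\{S_n\ge\chi^2_{d,1-\alpha}\}.\tag{A.9}$$
Using this at levels $\alpha$ and $\alpha-\delta$ gives both claims.

(b) If $r(R)\le2$, use (A.9), Theorem 1 and Lemma 4. If $r(R)\ge3$, then $\hat\sigma_{3n}$ has a positive probability limit. Hence $T_n=0$ wpa1, and the size bound for the AR/AR test applies.

(c) If $r(R)\ge2$, then $\hat R_n$ stays a positive distance from all KPs wpa1. Hence $\varphi_{MS}=1$ wpa1, and (b) applies at level $\alpha-\delta$.

If $r(R)=1$, then $\hat G_n\otimes\hat H_n$ has the same probability limit as $\hat R_n$. By invariance of (2.2), the statistic of $\varphi_{AKP,\alpha}$ equals $J(X_n,\tilde R_n)$, where
$$\tilde R_n:=\hat G_n\otimes Q\hat Q_n^{-1/2}\hat H_n\hat Q_n^{-1/2}Q\to_pR.$$
The second form of (2.2) and Lemma 4 give
$$J(X_n,\tilde R_n)=(1+o_p(1))J(X_n,R)\ge S_n+o_p(1).$$
Its critical value is at most $\chi^2_{d,1-\alpha}<\chi^2_{d,1-\alpha+\delta}$. By (A.9), $\varphi_{2,\alpha-\delta}\le\varphi_{AKP,\alpha}$ wpa1. Thus $\varphi^*_\alpha\le\varphi_{AKP,\alpha}$ wpa1, and the limiting rejection probability is at most $\alpha_{AKP}$. $\square$

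### A.4 Proof of Proposition 5

Write $Q=Q_F$ and $R=R_F$. The estimator $\hat R_n$ is computed from residuals and so does not depend on $\lambda\Pi$. Under the fourth moment conditions it is $n^{1/2}$-consistent. Since $r(R)=2$, we have $\varphi_{MS}=T_n=1$ wpa1. The two tests therefore equal $1\{S_n\ge\chi^2_{d,1-\alpha+\delta}\}$ and $\varphi_{AR/AR,\alpha-\delta}$ wpa1.

Let $\Theta:=Q\Pi$ and $X=(X_1,X_2):=\lambda\Theta+\Xi$, with $\operatorname{vec}\Xi\sim N(0,R)$. If $\Theta$ has rank two, then $J(X,R)\to_p\infty$ as $\lambda\to\infty$. By (A.8), this proves the first limit.

For the second, put $\Sigma_\gamma:=\Sigma((1,-\gamma)')$ and $A_\gamma:=(R_{21}-\gamma R_{22})\Sigma_\gamma^{-1}$. Define
$$\bar\gamma:=\frac{X_2'Q^{-1}X_1}{X_2'Q^{-1}X_2},\qquad\bar g:=X_1-\bar\gamma X_2,\qquad D:=A_{\bar\gamma}\bar g-X_2.$$
These are the limits of the 2SLS estimator and of $n^{1/2}\hat g_n$ and $n^{1/2}\hat D_n$ evaluated at it. At that estimator, $HAR_{\beta,n}\to_d\|\Psi(X,\zeta)\|^2$, where
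$$\Psi(X,\zeta):=M_{\Sigma_{\bar\gamma}^{-1/2}D+a\zeta}\,\Sigma_{\bar\gamma}^{-1/2}\bar g.$$
The estimator belongs to $CS_n$. The limiting rejection probability of the AR/AR test is therefore at most $P(\|\Psi\|^2\ge\chi^2_{d,1-\alpha})$. We now choose $\Theta$ so that $\Psi(\Theta,0)=0$.

First, some $A:=A_{\gamma_*}$ is not a multiple of $I$. Otherwise $\gamma=0$ would give $R_{21}=cR_{11}$, and any $\gamma\ne0$ with $c\gamma\ne1$ would then give $R_{22}\propto R_{11}$. This contradicts $r(R)=2$.

Second, $Q^{-1}A$ is not skew-symmetric. Indeed, $A$ is the product of a symmetric and a pd matrix, so it is diagonalizable with real eigenvalues. If $Q^{-1}A$ were skew-symmetric, these eigenvalues would also be purely imaginary, and $A$ would be zero.

A generic vector $g$ is thus not an eigenvector of $A$ and has $\theta:=g'Q^{-1}Ag/g'Q^{-1}g\ne0$. Take the columns of $\Theta$ to be
$$\Theta_2:=Ag-\theta g\ne0,\qquad\Theta_1:=g+\gamma_*\Theta_2.$$
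Then $\Theta_2'Q^{-1}g=0$ and $\Theta$ has rank two. At $X=\Theta$ we have $\bar\gamma=\gamma_*$, $\bar g=g$ and $D=\theta g\ne0$. So $\Psi$ is smooth near $(\Theta,0)$ and vanishes there.

The function $\Psi$ is positively homogeneous of degree one in $(X,\zeta)$. As $\lambda\to\infty$,
$$\Psi(\lambda\Theta+\Xi,\zeta)=\lambda\Psi(\Theta+\Xi/\lambda,\zeta/\lambda)$$
therefore converges almost surely to a linear function of $(\Xi,\zeta)$. This limit is a centered Gaussian vector. Its squared norm is below $\chi^2_{d,1-\alpha}$ with positive probability, which proves the second limit. $\square$
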